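# Finite-Sample Randomization Inference for Shift-Share Designs with Heterogeneous Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomization tests for shift-share designs control size in finite samples when treatment effects are homogeneous. With heterogeneous effects, their guarantees for the average effect are asymptotic, conservative, and conditional on restrictions on the heterogeneity. We construct a test for the average effect that has level $\alpha$ for any number of sectors, any exposure matrix, and arbitrary unit-level linear effects, provided the shocks are exchangeable. Validity requires no bound on outcomes, effects or moments. With many small sectors, the test attains the power of the infeasible test that knows the true variance, as long as every atom of the shock distribution has mass below $\alpha$. This threshold is sharp. Symmetry of the shocks cannot replace exchangeability.

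## 1 Introduction

A shift-share instrument averages sector-level shocks, with weights that measure each region's exposure to each sector. Well-known applications include Bartik (1991) and Autor, Dorn and Hanson (2013).

Adão, Kolesár and Morales (2019, henceforth AKM) and Borusyak, Hull and Jaravel (2022) derive standard errors that are justified when there are many small sectors. Borusyak and Hull (2023) use randomization inference (RI), which works with any number of sectors but requires information on how shocks are assigned. Alvarez, Ferman and Oliveira (2022, henceforth AFO) connect the two approaches through studentization. Their tests are valid in finite samples if effects are homogeneous and the shocks are iid, symmetric, or of known distribution up to scale. If effects are heterogeneous, the tests are asymptotically conservative, provided that no sector dominates and that the heterogeneity satisfies a restriction from AKM. Neither result covers heterogeneous effects with few or concentrated sectors. Even with Gaussian shocks and sectors of equal size, one region with an unusual effect can push the null rejection rate above 50% (Appendix A.2).

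In this paper, we remove homogeneity from the finite-sample guarantee, and show that doing so need not cost any asymptotic power.

1. If shocks are exchangeable and the first stage is linear, our test has level $\alpha$ in every finite sample, with no restriction on unit-level effects, errors or exposures (Proposition 1).
2. With many small sectors, the test is asymptotically equivalent to the one that uses the true variance. It is therefore not conservative, and AKM's restriction on heterogeneity is not needed (Proposition 3).
3. The power result requires the atoms of the shock distribution to have mass below $\alpha$. If some atom has mass above $\alpha$, no valid test achieves it in all designs. If validity is required under symmetric shocks, one specialized region suffices to cap power at $2\alpha$ (Proposition 2).

The test can be combined with those of AFO so as to retain their robustness to a misspecified shock distribution. Our contribution is theoretical: the critical value involves a universal constant that we do not evaluate, and we expect it to be very conservative at common sample sizes.

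Several literatures are related. Studentized RI gives asymptotic guarantees for average effects (Chung and Romano, 2013; Wu and Ding, 2021). Chen, Kiesel and Woody (2026) study studentized inference with dominant units, and Park and Wager (2026) construct conservative variance estimators under interference. The finite-sample methods we know for averages restrict the support of the data (Romano and Wolf, 2000; Rigdon and Hudgens, 2015; Martinez-Taboada and Ramdas, 2026; Zhu and Duchi, 2026). Caughey et al. (2023) avoid such restrictions by targeting quantiles of the effects. Our impossibility result is in the tradition of Bahadur and Savage (1956); see also Dutz and Zhang (2026).

We borrow three ideas. Unbiased variance estimation under linear responses is due to Harshaw et al. (2023). The coupling of a permutation with an iid sample is due to Hájek (1961). The observation that a single continuous draw bounds an unknown scale goes back at least to Abbott and Rosenblatt (1963).

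## 2 Main results

### 2.1 Setting

There are $N$ regions and $J\ge2$ sectors. Region $i$ has exposures $s_i\in\mathbb R^J_+$ and outcome
$$Y_i=\beta_iX_i+\epsilon_i .$$
Exposures, effects and errors are nonrandom. Sector shocks are collected in the random vector $g$.

**Assumption 1 (Exchangeable shocks).** The distribution of $g$ is invariant to permutations of its entries.

This includes iid shocks from any unknown distribution. Since their mean is unknown, we demean the shocks, as Borusyak and Hull (2023) and AFO suggest. With $\iota$ a vector of ones, the instrument is
$$Z_i=s_i'(g-\bar g\iota)=c_i'g,\qquad c_i=s_i-(\iota's_i/J)\,\iota .$$
Regions with $c_i=0$ do not enter the estimator and are dropped. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_p$ for the $\ell_p$ norm.

**Assumption 2 (Linear first stage).** $X_i=\eta_i+\pi_i\,s_i'g$ for nonrandom $\eta_i$ and $\pi_i$, with $\sum_i\pi_i\|c_i\|^2\neq0$.

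The reduced form $X_i=s_i'g$ is a special case. The parameter of interest is
$$\beta_J=\frac{\sum_i\pi_i\|c_i\|^2\beta_i}{\sum_i\pi_i\|c_i\|^2}.$$
When second moments exist, the weights are proportional to $\mathbb E[X_iZ_i]$, so this is AFO's estimand for the demeaned instrument.

We test $\beta_J=b$ against a two-sided alternative at level $\alpha\in(0,1/2)$. The null-imposed residuals satisfy
$$y_i:=Y_i-bX_i=\zeta_i+\theta_i\,s_i'g,\tag{1}$$
where $\zeta_i=\epsilon_i+(\beta_i-b)\eta_i$ and $\theta_i=(\beta_i-b)\pi_i$. The null is the single restriction
$$\sum_i\theta_i\|c_i\|^2=0.\tag{2}$$
The finite-sample result below uses only Assumption 1, (1) and (2). It therefore also covers homogeneous effects with an arbitrary first stage, where $y_i=\epsilon_i$ under the null.

The shift-share estimator satisfies $\hat\beta-b=U/\sum_iZ_iX_i$, where $U=\sum_iZ_iy_i$.

### 2.2 Randomization inference with heterogeneous effects

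The null (2) does not determine what the outcomes would have been under other shocks. We therefore use the permutation distribution for a different purpose. A region with a large slope $\theta_i$ has a small residual only if its instrument falls near one particular point. Permuting the shocks tells us how often this can happen.

#### 2.2.1 Finite-sample results

Let $\hat s^2=J^{-1}\sum_j(g_j-\bar g)^2$ and $x=(g-\bar g\iota)/\hat s$. Define
$$\gamma=\frac1J\sum_jx_j^3,\qquad \nu=\frac1J\sum_jx_j^4-\gamma^2-1,\qquad H=\Big(\frac1J\sum_jx_j^8\Big)^{1/8}+\frac1\nu .$$
We have $\nu>0$ whenever the shocks take at least three distinct values. The test statistic is
$$Q=\sum_iy_i\,c_i'x=U/\hat s .$$
Its critical value has three ingredients.

The first is a variance estimator $V=V_0+V_1$, where
$$V_0=\sum_jx_j^2\Big(\sum_ic_{ij}y_i\Big)^2,\qquad V_1=\sum_{i,l}\frac{k_{il}}{\nu_{il}}\,y_iy_lP_{il},$$
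and
$$
\begin{aligned}
P_{il}&=(c_i'x)(c_l'x)-\sum_jc_{ij}c_{lj}(1+\gamma x_j),\\
k_{il}&=(c_i'c_l)^2-2\sum_jc_{ij}^2c_{lj}^2,\\
\nu_{il}&=\|c_i\|^2\|c_l\|^2+(c_i'c_l)^2+(\nu-2)\sum_jc_{ij}^2c_{lj}^2 .
\end{aligned}
$$
Here $V_0$ is the null-imposed formula of AKM and AFO, evaluated at the centered exposures. The term $V_1$ corrects its bias under heterogeneity.

The second ingredient measures concentration. Let $\ell_i=\|c_i\|_1/\|c_i\|\geq1$, so that $\ell_i^2$ is an effective number of sectors for region $i$. For $w\in\mathbb R^N$, define $n(w),m(w)\in\mathbb R^J$ by
$$n_j(w)=\sum_i|c_{ij}||w_i|,\qquad m_j(w)=\sum_i\ell_i|c_{ij}||w_i| .$$
The following quantities depend only on the exposures and on $\alpha$:
$$v_J=\|n(\iota)\|^2,\qquad r_J=\frac{\|m(\iota)\|_4}{\sqrt{v_J}},\qquad \rho=\min\{1,\;r_J+J^{-1/14}\}^{1/2},\qquad \delta=\frac{\alpha}{2+\log(1/\rho)} .$$
We then set
$$R(w)=\rho\,\|n(w)\|+\rho^{-1}\|m(w)\|_4 .$$

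The third ingredient comes from the permutation distribution. Let $x^*$ be a uniformly random permutation of $x$, with probability $\mathbb P^*$ given the data. Define
$$q(t)=\max_i\sup_{e^2+f^2=1}\mathbb P^*\Big[\Big|e+f\,\frac{c_i'x^*}{\|c_i\|}\Big|\le t\Big],\qquad 
\lambda=\sup_{0<t<1}t^2\Big(\alpha-\frac{q(t)}{1-t}\Big)_+^{1/2}.$$
Write $z(a)=\Phi^{-1}(1-a/2)$, and let $C_0$ be the constant in Proposition 1.

**Algorithm 1**

1. If the shocks take fewer than three distinct values, or if $\lambda=0$, do not reject.
2. Otherwise, compute $Q$, $V$, $R(y)$ and $K=(H/\delta)^{C_0}/\lambda$.
3. Reject if $|Q|>\hat c$, where $\hat c=\max\{z(\alpha-\delta)\sqrt{V_+},\ K\,R(y)\}$.

**Proposition 1.** *There is a universal constant $C_0$ such that, under Assumptions 1 and 2 and the null $\beta_J=b$, Algorithm 1 rejects with probability at most $\alpha$. This holds for all $N$ and $J$, all exposures, and all $(\beta_i,\epsilon_i,\pi_i,\eta_i)_{i\le N}$. It also holds conditionally on the order statistics of $g$.*

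The proof is in Appendix A.1.2. It divides the null parameters into two sets. On the first, the normal approximation to $Q/\sqrt{V}$ errs by at most $\delta$. On the second, the residuals reveal the problem often enough for $K R(y)$ to control size. The researcher does not need to know which case applies.

**Remark 1 (Calibration).** The multiplier $K$ may be replaced by the smallest $K^*\ge 0$ for which step 3 has permutation rejection probability at most $\alpha$ under every model $y_i=e_i+f_ic_i'x^*$ with $\sum_if_i\|c_i\|^2=0$. This version, in the spirit of Dufour (2006), involves no unspecified constant. Proposition 1 shows that $K^*\le K$, so the power results below apply to it as well. We do not have an efficient algorithm for $K^*$.

**Remark 2 (Known, non-identical distributions).** Suppose the shocks are independent with fully known distributions and standard deviations $\tau_j$. Put $x_j=(g_j-\mathbb Eg_j)/\tau_j$ and $c_{ij}=\tau_js_{ij}$. Use the true $\gamma_j$ and $\nu_j$ inside the sums over $j$, let $H$ be the maximum of its population counterparts over sectors, and draw $x^*$ from the known distribution. If $H<\infty$, the level guarantee holds with the same proof, without conditioning and with the coupling $\xi=x$.

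We next show that large atoms, and symmetry, rule out a powerful test. Consider the reduced form $X_i=s_i'g$, with shocks that have a common mean and finite variances. Write the null as $\mathbb E[U]=0$. A test is any function $\phi(g,Y)$ with values in $[0,1]$.

**Proposition 2.**

*(a) Fix the exposures and the shock distribution. Suppose $\mathbb E\phi\le\alpha$ for all effects and errors that satisfy the null. Then, for every region $i$ with $\mathbb E[Z_iX_i]\ne0$ and under every alternative,*
$$\mathbb E\phi\le1-\sum_{t}\big(\mathbb P[X_i=t]-\alpha\big)_+ ,$$
*where the sum runs over the atoms of $X_i$.*

*(b) Suppose some region is exposed to exactly one sector, and $\phi$ has level $\alpha$ for all effects and errors that satisfy the null and all independent shocks symmetric about zero. Then $\mathbb E\phi\le2\alpha$ under every alternative whose shocks are independent, symmetric about zero and almost surely nonzero. This includes Gaussian shocks.*

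The proof is in Appendix A.1.3.

#### 2.2.2 Asymptotic results

We now let $J\to\infty$. The number of regions, the exposures, the parameters and $b$ may all depend on $J$. The next assumption is used only to study power, and does not impose the null.

**Assumption 3.**

(i) Shocks are iid from a fixed distribution $F$ with a finite eighth moment, whose largest atom has mass $p_F<\alpha$.

(ii) $\iota's_i\le1$ for all $i$.

(iii) With $w_i=|\zeta_i|+|\theta_i|$, we have $\|n(w)\|=O(\|n(\iota)\|)$ and $\|m(w)\|_4=O(\|m(\iota)\|_4)$.

Part (iii) holds, for example, if the $\zeta_i$ and $\theta_i$ are bounded. The bound need not be known, and bounded effects may be related to exposures in any way.

**Proposition 3.** *Suppose Assumptions 2 and 3 hold.*

*(a) If $r_J=O(1)$, then $\hat c=O_p(\sqrt{v_J})$. The rejection probability tends to one whenever $|\mathbb E U|/\sqrt{v_J}\to\infty$.*

*(b) If $r_J\to0$ and $\liminf\mathbb V[U]/v_J>0$, then*
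$$\frac{\hat s\,\hat c}{\sqrt{\mathbb V[U]}}\overset p\to z(\alpha),\qquad \frac{U-\mathbb EU}{\sqrt{\mathbb V[U]}}\overset d\to N(0,1).$$
*Consequently, with $h_J=\mathbb EU/\sqrt{\mathbb V[U]}$, the rejection probability is*
$$\Phi\big(h_J-z(\alpha)\big)+\Phi\big(-h_J-z(\alpha)\big)+o(1).$$
*In particular, it converges to $\alpha$ under the null.*

The proof is in Appendix A.1.4. Suppose the $\ell_i$ are bounded, as happens when each region has one share bounded away from zero. Then part (a) applies however concentrated the sectors are, and the conditions of part (b) follow from the negligibility and nondegeneracy conditions usual in this literature (Appendix A.2).

**Remark 3 (Sharpness).** The design in which each region has its own sector satisfies $r_J\to0$. If $p_F>\alpha$, Proposition 2(a) bounds the power of every valid test in this design by $1-(p_F-\alpha)$, even when $F$ is known. So the condition $p_F<\alpha$ cannot be weakened, except possibly at equality.

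**Remark 4 (The variance correction).** The bias of $V_0$ can have either sign. Appendix A.2 gives one design in which $V_0$ overstates the variance by 50%, and another in which a 5% test based on $V_0$ has limiting size 16.6%. Algorithm 1 has limiting size $\alpha$ in both.

Finally, the test can be protected against failures of exchangeability.

**Corollary 1.** *Let $\psi$ be another test, such as one of AFO's, and reject only if both $\psi$ and Algorithm 1 reject. The combined test satisfies Proposition 1, and inherits every finite-sample and asymptotic upper bound on the size of $\psi$.*

*Suppose also that the conditions of Proposition 3(b) hold, and that $\psi$ rejects only if $|U|\ge(z(\alpha)+o_p(1))\sqrt{\mathbb V[U]}$. Then the combined test agrees with $\psi$ with probability tending to one.*

The condition on $\psi$ holds when it uses a conservative standard error and a critical value that converges to $z(\alpha)$, which is the case AFO analyze. The size claims are immediate. For the last claim, the two tests can disagree only if $|U|/\sqrt{\mathbb V[U]}$ is within $o_p(1)$ of $z(\alpha)$. By Proposition 3(b), this event has vanishing probability.

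## 3 Conclusions

Finite-sample inference on the shift-share estimand does not require homogeneous effects or bounded outcomes. With linear responses and exchangeable shocks, one test controls size over the entire parameter space and attains oracle power in large regular designs. This is possible when the atoms of the shock distribution are smaller than the significance level. It fails in general when an atom is larger, or when only symmetry is assumed. Computing a sharp finite-sample critical value efficiently remains open.

## A Appendix

### A.1 Proofs of the main results

#### A.1.1 Notation and auxiliary lemmas

Let $G$ be a distribution with mean zero and variance one. Define $\gamma$, $\nu$ and $H$ from its moments as in the text, and suppose $H<\infty$. We write $T\lesssim T'$ if $T\le(2H)^CT'$ for a universal constant $C$. Note that $H\ge1$ and $|\gamma|\le H^3$.

Fix $e,f\in\mathbb R^N$. For $x\in\mathbb R^J$, put $y_i(x)=e_i+f_ic_i'x$. Let $Q(x)$, $V_0(x)$, $V_1(x)$ and $V(x)$ be the statistics in the text evaluated at $(x,y(x))$, with $\gamma$ and $\nu$ held fixed. Then
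$$Q(x)=a'x+x'Bx,\qquad a=\sum_ie_ic_i,\qquad B=\sum_if_ic_ic_i',$$
and $a'\iota=0$, $B\iota=0$. Let $\xi$ have iid entries drawn from $G$, and put $\sigma^2=\mathbb V[Q(\xi)]$.

Define the nonrandom quantities
$$\bar y_i=(e_i^2+f_i^2\|c_i\|^2)^{1/2},\qquad d_i=\|c_i\|\bar y_i,\qquad u_{ij}=\frac{|c_{ij}|}{\|c_i\|},\qquad A=\sum_id_iu_iu_i' .$$
Abbreviate $n=n(\bar y)=\sum_id_iu_i$, $m=m(\bar y)$ and $\bar R=R(\bar y)$. Since $\|u_i\|=1$ and $\|u_i\|_1=\ell_i$,
$$|a_j|\le n_j\le m_j,\qquad |B_{jk}|\le A_{jk},\qquad \sum_kA_{jk}=m_j,\qquad \Big(\sum_kA_{jk}^2\Big)^{1/2}\le n_j .\tag{3}$$
The operator norm of a symmetric matrix is at most its largest absolute row sum. As $\rho\le1$, it follows that
$$\|A\|_{op}\le\|m\|_4\le\bar R,\qquad \|A\|_F\le\|n\|\le\bar R/\rho,\qquad \|m\|_4\|n\|\le\bar R^2 .\tag{4}$$

Next, let $M=(c_ic_l'+c_lc_i')/2$. Then
$$P_{il}(\xi)=\sum_{j\ne k}M_{jk}\xi_j\xi_k+\sum_jM_{jj}(\xi_j^2-\gamma\xi_j-1).$$
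This variable is orthogonal to $1,\xi_1,\dots,\xi_J$, and
$$\mathbb EP_{il}(\xi)^2=2\sum_{j\ne k}M_{jk}^2+\nu\sum_jM_{jj}^2=\nu_{il}\ge\tfrac12\min\{\nu,2\}\|c_i\|^2\|c_l\|^2 .$$
Also $|k_{il}|\le(\sum_j|c_{ij}c_{lj}|)^2$. Therefore
$$|k_{il}|/\nu_{il}\lesssim(u_i'u_l)^2 .\tag{5}$$

We use two standard inequalities.

- *Efron–Stein.* Let $T$ be a function of independent variables, and let $T^{(k)}$ be its value when the $k$th variable is independently redrawn. Then $\mathbb V[T]\le\frac12\sum_k\mathbb E(T-T^{(k)})^2$.
- *Heyde and Brown (1970); see also Haeusler (1988).* Let $D_j$ be martingale differences whose conditional variances sum to $W$, with $\mathbb EW=\sigma^2>0$. The Kolmogorov distance between $\sum_jD_j/\sigma$ and $N(0,1)$ is at most $C\{(\sum_j\mathbb ED_j^4+\mathbb V[W])/\sigma^4\}^{1/5}$, for a universal $C$.

**Lemma 1.** *We have $\mathbb E|V(\xi)-\sigma^2|\lesssim\bar R^2$. If $\sigma>0$, then*
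$$\sup_t\big|\mathbb P[Q(\xi)-\operatorname{tr}B\le\sigma t]-\Phi(t)\big|\lesssim(\bar R/\sigma)^{4/5}.$$

**Proof.** *Unbiasedness.* Since $\sum_ic_{ij}y_i(\xi)=a_j+(B\xi)_j$, direct expansion gives
$$
\begin{aligned}
\sigma^2&=\sum_j\mathbb V[a_j\xi_j+B_{jj}\xi_j^2]+2\sum_{j\ne k}B_{jk}^2,\\
\mathbb EV_0(\xi)&=\sigma^2+\sum_jB_{jj}^2-\sum_{j\ne k}B_{jk}^2 .
\end{aligned}\tag{6}
$$
The product $y_iy_l$ equals $f_if_lP_{il}$ plus an affine function of $\xi$. Hence $\mathbb E[y_iy_lP_{il}]=f_if_l\nu_{il}$, and
$$\mathbb EV_1(\xi)=\sum_{i,l}f_if_lk_{il}=\sum_{j\ne k}B_{jk}^2-\sum_jB_{jj}^2 .$$
Thus $\mathbb EV(\xi)=\sigma^2$.

*Concentration.* The Marcinkiewicz–Zygmund inequality gives $\|c'\xi\|_{L^8}\lesssim\|c\|$ for every vector $c$, so $\|y_i\|_{L^8}\lesssim\bar y_i$. Redraw $\xi_k$. In $L^8$, this changes $y_i$ by $\lesssim\bar y_iu_{ik}$ and $c_i'\xi$ by $\lesssim\|c_i\|u_{ik}$. The sum $\sum_ic_{ij}y_i$ has $L^8$ norm $\lesssim n_j$ and changes by $\lesssim A_{jk}$. By Hölder's inequality,
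$$\|V_0-V_0^{(k)}\|_{L^2}\lesssim n_k^2+(An)_k .$$
Likewise, $y_iy_lP_{il}$ changes by $\lesssim d_id_l(u_{ik}+u_{lk})$ in $L^2$. By (5),
$$\|V_1-V_1^{(k)}\|_{L^2}\lesssim\sum_id_iu_{ik}\sum_ld_l(u_i'u_l)^2=\sum_id_iu_{ik}\,u_i'Au_i\le\|A\|_{op}\,n_k .$$
By Efron–Stein, (3) and (4), both $V_0(\xi)$ and $V_1(\xi)$ have variance $\lesssim\|m\|_4^2\|n\|^2\le\bar R^4$. This proves the first claim.

*Normal approximation.* Write $Q(\xi)-\operatorname{tr}B=\sum_jD_j$, where
$$D_j=L_j\xi_j+B_{jj}(\xi_j^2-1),\qquad L_j=a_j+2\sum_{k<j}B_{jk}\xi_k .$$
The $D_j$ are martingale differences. By (3), $\|L_j\|_{L^4}\lesssim n_j$ and $|B_{jj}|\le n_j$. Hence $\sum_j\mathbb ED_j^4\lesssim\|n\|_4^4\le\bar R^4$. The conditional variances sum to
$$W=\sum_j\big\{L_j^2+2\gamma B_{jj}L_j+(\mathbb E\xi_j^4-1)B_{jj}^2\big\}.$$
Redrawing $\xi_k$ changes $L_j$ by $\lesssim A_{jk}$ in $L^4$, and so changes $W$ by $\lesssim(An)_k$ in $L^2$. Therefore $\mathbb V[W]\lesssim\|An\|^2\le\bar R^4$. The Heyde–Brown inequality gives the second claim. ∎

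**Lemma 2.** *There is a universal $C$ such that the following hold.*

*(a) If $\Delta$ is an exchangeable vector, $c'\iota=0$ and $p\in\{2,4\}$, then $\|c'\Delta\|_{L^p}\le C\|c\|\,\|\Delta_1\|_{L^p}$.*

*(b) Let the distribution of an array $(D_{jk})$ be invariant to applying the same permutation to both indices. If $B$ is symmetric, $B\iota=0$ and $\operatorname{tr}B=0$, then*
$$\Big\|\sum_{j,k}B_{jk}D_{jk}\Big\|_{L^2}\le C\|B\|_F\max_{j,k}\|D_{jk}\|_{L^2}.$$

**Proof.** Expand the $p$th power in (a) and the square in (b). Group the index tuples according to which indices coincide. There are at most 15 groups. Within a group, the expectation of the random factor is constant by invariance. By Hölder's inequality, it is at most $\mathbb E|\Delta_1|^p$ in absolute value in (a), and at most $\max\mathbb ED_{jk}^2$ in (b).

It remains to bound the sum of the coefficients in each group. By inclusion–exclusion, this sum is a linear combination, with universal weights, of sums that impose equalities among the indices but no inequalities.

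In (a), such a sum is a product of power sums $\sum_jc_j^k$. It vanishes if some $k=1$, and otherwise is at most $\|c\|^p$ in absolute value.

In (b), such a sum vanishes if some index is not tied to another, because $B\iota=0$. The remaining possibilities are $(\operatorname{tr}B)^2=0$, $\|B\|_F^2$ and $\sum_jB_{jj}^2$. ∎

In the next two lemmas, $G$ is the empirical distribution of $J$ fixed standardized numbers, and $x$ is a uniformly random permutation of these numbers.

**Lemma 3.** *We have $\mathbb ER(y(x))\lesssim\bar R$ and $\mathbb E|V(x)-\sigma^2|\lesssim\bar R^2$. If $\operatorname{tr}B=0$, then $x$ and $\xi$ can be coupled so that $\mathbb E(Q(x)-Q(\xi))^2\lesssim\bar R^2$.*

**Proof.** Lemma 2(a) gives $\|y_i(x)\|_{L^4}\lesssim\bar y_i$. By Minkowski's inequality, $\mathbb E\|n(y(x))\|^2\lesssim\|n\|^2$ and $\mathbb E\|m(y(x))\|_4^4\lesssim\|m\|_4^4$. This proves the first claim.

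Now draw $\xi$, and arrange the $J$ numbers in the rank order of $\xi$, breaking ties at random. The result $x$ is a uniform permutation, and the pairs $(x_j,\xi_j)$ are exchangeable. Let $\Delta=x-\xi$, and let $G_J$ be the empirical distribution function of $\xi$. Since $G(t)(1-G(t))\le\min\{1,(H/|t|)^8\}$,
$$\mathbb E|\Delta_1|=\mathbb E\int|G_J-G|\,dt\le J^{-1/2}\int\sqrt{G(1-G)}\,dt\le3HJ^{-1/2}.$$
Also $\|\Delta_1\|_{L^8}\le2H$. By interpolation,
$$\|\Delta_1\|_{L^4}\le\|\Delta_1\|_{L^1}^{1/7}\|\Delta_1\|_{L^8}^{6/7}\le3HJ^{-1/14}\le3H\rho^2 .$$

The terms of $V$ are multiples of products of at most four factors of the types
$$x_j,\qquad y_i,\qquad c_i'x,\qquad \sum_jc_{ij}c_{lj}x_j .$$
Assign to these factors the scales $1$, $\bar y_i$, $\|c_i\|$ and $\|c_i\|\|c_l\|$. Under either $x$ or $\xi$, each factor has $L^4$ norm $\lesssim$ its scale. Replacing $x$ by $\xi$ changes it by $\lesssim\rho^2$ times its scale. For the second and third types this follows from Lemma 2(a), and for the fourth from the triangle inequality. Hölder's inequality and (5) then give
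$$\mathbb E|V(x)-V(\xi)|\lesssim\rho^2\Big(\|n\|^2+\sum_{i,l}d_id_l(u_i'u_l)^2\Big)=\rho^2\big(\|n\|^2+\|A\|_F^2\big)\le2\bar R^2 .$$
Together with Lemma 1, this proves the second claim.

Finally, apply Lemma 2(a) to $a'\Delta$ and Lemma 2(b) to $D_{jk}=x_jx_k-\xi_j\xi_k$, whose $L^2$ norm is $\lesssim\rho^2$. This gives
$$\|Q(x)-Q(\xi)\|_{L^2}\lesssim\rho^2(\|a\|+\|B\|_F)\le2\rho^2\|n\|\le2\bar R .\qquad∎$$

**Lemma 4.** *Suppose $\bar R>0$ and $\mathbb EQ(x)^2\le\Gamma^2\bar R^2$ for some $\Gamma>0$. Then $\mathbb P[\lambda|Q(x)|>\Gamma R(y(x))]\le\alpha$.*

**Proof.** Take nonnegative dual unit vectors that attain the norms $\|n\|$ and $\|m\|_4$. They yield coefficients $o_i\ge0$ such that $R(w)\ge\sum_io_i|w_i|$ for every $w$, with equality at $w=\bar y$. Put $\omega_i=o_i\bar y_i/\bar R$, so that $\sum_i\omega_i=1$. For $t\in(0,1)$,
$$\frac{R(y(x))}{\bar R}\ge t\Big(1-\sum_i\omega_i\mathbf 1\{|y_i(x)|\le t\bar y_i\}\Big).$$
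If $\omega_i>0$, then $\bar y_i>0$ and the $i$th indicator has expectation at most $q(t)$. Markov's inequality gives
$$\mathbb P[R(y(x))\le t^2\bar R]\le\frac{q(t)}{1-t}.$$
No independence across regions is used here.

The claim is trivial if $\lambda=0$. Otherwise, take $t$ with $\alpha_t:=\alpha-q(t)/(1-t)>0$. By Chebyshev's inequality,
$$\mathbb P\big[t^2\sqrt{\alpha_t}\,|Q(x)|>\Gamma R(y(x))\big]\le\frac{q(t)}{1-t}+\mathbb P\big[\sqrt{\alpha_t}\,|Q(x)|>\Gamma\bar R\big]\le\alpha .$$
Letting $t^2\sqrt{\alpha_t}$ increase to $\lambda$ along a sequence completes the proof. ∎

#### A.1.2 Proof of Proposition 1

Condition on the order statistics of $g$. This fixes $\bar g$, $\hat s$, $\gamma$, $\nu$, $H$ and $\lambda$. We may suppose that the algorithm passes step 1. By Assumption 1, $x$ is a uniform permutation of fixed standardized numbers. By (1),
$$y_i=e_i+f_ic_i'x,\qquad e_i=\zeta_i+\theta_i(\iota's_i)\bar g,\qquad f_i=\hat s\,\theta_i .\tag{7}$$
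The null (2) says that $\operatorname{tr}B=0$. If $\bar R=0$, then $Q=0$ and the test does not reject. Otherwise, put $\kappa=\bar R/\sigma\in(0,\infty]$.

Suppose first that $\kappa\le1/2$. Under the coupling of Lemma 3, for every $z>0$,
$$
\begin{aligned}
\mathbb P\big[|Q(x)|>z\sqrt{V(x)_+}\big]\le{}&\mathbb P\big[|Q(\xi)|>\sigma\{z(1-\kappa)-\sqrt\kappa\}\big]\\
&+\mathbb P\big[V(x)<(1-\kappa)\sigma^2\big]+\mathbb P\big[|Q(x)-Q(\xi)|>\sigma\sqrt\kappa\big].
\end{aligned}
$$
The last two terms are $\lesssim\kappa$, by Lemma 3 and Markov's inequality. For the first term, we use Lemma 1 and the bound $\Phi(z)-\Phi(z(1-\kappa)-\sqrt\kappa)\le C\sqrt\kappa$, which is uniform in $z>0$. We conclude that, for a universal $C_1\ge1$,
$$\mathbb P\big[|Q(x)|>z\sqrt{V(x)_+}\big]\le2\{1-\Phi(z)\}+(2H)^{C_1}\sqrt\kappa .\tag{8}$$
Set $\kappa_0=\delta^2(2H)^{-2C_1}$, which is below $1/2$.

*Case 1: $\kappa\le\kappa_0$.* Rejection requires $|Q|>z(\alpha-\delta)\sqrt{V_+}$. By (8), this has probability at most $(\alpha-\delta)+\delta=\alpha$.

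*Case 2: $\kappa>\kappa_0$.* Now $\sigma<\bar R/\kappa_0$. Since $\mathbb EQ(\xi)=\operatorname{tr}B=0$, Lemma 3 gives
$$\mathbb EQ(x)^2\le2\sigma^2+2\,\mathbb E(Q(x)-Q(\xi))^2\lesssim\delta^{-4}\bar R^2 .$$
Both $2H$ and $1/\delta$ are at most $H/\delta$. Hence $\mathbb EQ(x)^2\le(H/\delta)^{2C_0}\bar R^2$ for a universal $C_0$. Rejection requires $\lambda|Q|>(H/\delta)^{C_0}R(y)$. By Lemma 4, this has probability at most $\alpha$. ∎

#### A.1.3 Proof of Proposition 2

(a) Fix an alternative and an atom $t$ of $X_i$. Replace $(\beta_i,\epsilon_i)$ by $(\beta_i+h,\ \epsilon_i-ht)$. This adds $h(X_i-t)$ to $Y_i$. Since $\mathbb EZ_i=0$, it adds $h\,\mathbb E[Z_iX_i]$ to $\mathbb EU$, so some $h$ makes the null true.

The two parameter values generate the same data on the event $\{X_i=t\}$. Under the alternative, therefore, $\mathbb E[\phi\,\mathbf 1\{X_i=t\}]\le\alpha$. It follows that
$$\mathbb E[(1-\phi)\mathbf 1\{X_i=t\}]\ge(\mathbb P[X_i=t]-\alpha)_+ .$$
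Summing over the atoms proves the claim.

(b) Let region $i$ be exposed only to sector $j$, and condition on $(|g_1|,\dots,|g_J|)$. The conditional distribution again has independent symmetric coordinates, so $\phi$ has level $\alpha$ under it. Under this distribution, $\mathbb E[Z_iX_i]=s_{ij}^2g_j^2(1-1/J)>0$, and $X_i$ has two atoms of mass $1/2$. Part (a) bounds the conditional rejection probability by $1-2(1/2-\alpha)=2\alpha$. Its proof applies to any effects and errors, so we can take expectations to conclude. ∎

#### A.1.4 Proof of Proposition 3

The test is invariant to the location and scale of the shocks. A fixed change of location and scale can be absorbed in $(\zeta_i,\theta_i)$ without affecting Assumption 3. We may therefore take $F$ to have mean zero and variance one.

*Step 1: $H=O_p(1)$ and $1/\lambda=O_p(1)$.* Since $p_F<1/2$, the distribution $F$ has at least three support points, so its value of $\nu$ is positive. The law of large numbers gives $H=O_p(1)$.

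Let $\tilde g$ be an independent sample of size $J$ from $F$, and define
$$q_F(t)=\sup\big\{\mathbb P[|e+f\,u'\tilde g|\le t]:\ J\ge1,\ \|u\|=1,\ e^2+f^2=1\big\}.$$
We claim that $\limsup_{t\to0}q_F(t)\le p_F$. Take $t\le1/4$ and consider three cases.

- If $|f|<\sqrt t$, the event requires $|fu'\tilde g|\ge1/2$. Its probability is at most $4t$.
- If $|f|\ge\sqrt t$ and $|u_j|\ge t^{1/4}$ for some $j$, condition on the other shocks. The event confines $\tilde g_j$ to an interval of length at most $2t^{1/4}$. The largest $F$-probability of such an interval tends to $p_F$.
- If $|f|\ge\sqrt t$ and all $|u_j|<t^{1/4}$, the event confines $u'\tilde g$ to an interval of length at most $2\sqrt t$. The Berry–Esseen theorem bounds its probability by $\sqrt t+Ct^{1/4}\mathbb E|\tilde g_1|^3$.

This proves the claim. Fix $t>0$ such that $q_F(2t)<\alpha(1-t)$.

Construct $x^*$ by arranging the entries of $x$ in the rank order of $\tilde g$, breaking ties at random. Given the data, $x^*$ is a uniform permutation and $x^*-\tilde g$ is exchangeable. Moreover, $\mathbb E^*(x_1^*-\tilde g_1)^2$ is the expected squared $2$-Wasserstein distance between the empirical distributions of $x$ and $\tilde g$. The former converges to $F$ in this distance in probability, and the latter in mean square. Thus $\mathbb E^*(x_1^*-\tilde g_1)^2=o_p(1)$. Lemma 2(a) and Chebyshev's inequality give
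$$q(t)\le q_F(2t)+Ct^{-2}\,\mathbb E^*(x_1^*-\tilde g_1)^2=q_F(2t)+o_p(1).$$
Hence $\lambda$ exceeds a positive constant with probability tending to one.

*Step 2: the variance of $U$.* Put
$$a^\circ=\sum_i\zeta_ic_i,\qquad a^\dagger=\sum_i\theta_i(\iota's_i)c_i,\qquad B^\circ=\sum_i\theta_ic_ic_i' .$$
Since $\|c_i\|\le1$, (3) and Assumption 3 show that $\|a^\circ\|$, $\|a^\dagger\|$ and $\|B^\circ\|_F$ are $O(\sqrt{v_J})$. By (1),
$$U=a^{\circ\prime}g+g'B^\circ g+\bar g\,a^{\dagger\prime}g .\tag{9}$$
The last term has $L^2$ norm $O(\sqrt{v_J/J})$. By (6), $\mathbb V[U]=O(v_J)$.

Now condition on the order statistics, and define $e$ and $f$ by (7). Then $a=a^\circ+\bar g\,a^\dagger$ and $B=\hat sB^\circ$. Formula (6) can be written as
$$\sigma^2=\|a\|^2+2\gamma\sum_ja_jB_{jj}+(\mathbb E\xi_1^4-3)\sum_jB_{jj}^2+2\|B\|_F^2 .$$
The same formula, with $(a^\circ,B^\circ)$ and the moments of $F$, gives the variance of $a^{\circ\prime}g+g'B^\circ g$. Since $\bar g\overset p\to0$, $\hat s\overset p\to1$ and the sample moments converge,
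$$\sigma^2=\mathbb V[U]+o_p(v_J).$$

*Step 3: the critical value.* Uniformly in $i$, $\bar y_i\le(1+|\bar g|+\hat s)w_i$. If $r_J=O(1)$, then $r_J/\rho=O(\rho)$, so Assumption 3(iii) gives $\bar R=O_p(\rho\sqrt{v_J})$. The first two claims of Lemma 3 do not require the null. Applying them conditionally, and using Steps 1 and 2,
$$V=\mathbb V[U]+o_p(v_J)+O_p(\rho^2v_J),\qquad K\,R(y)=O_p\big(\rho\,\delta^{-C_0}\sqrt{v_J}\big).\tag{10}$$
The factor $\rho\,\delta^{-C_0}$ is bounded over $\rho\in(0,1]$ and tends to zero with $\rho$. Hence $\hat c=O_p(\sqrt{v_J})$. With probability tending to one, the test rejects exactly when $|U|>\hat s\hat c$. Since $\mathbb V[U]=O(v_J)$, part (a) follows from Chebyshev's inequality.

In part (b), $\rho\to0$ and $\delta\to0$, so (10) gives $\hat s\hat c/\sqrt{\mathbb V[U]}\overset p\to z(\alpha)$. Finally, apply Lemma 1 with $G=F$, $e=\zeta$ and $f=\theta$. The corresponding ratio $\bar R/\sigma$ is $O(\rho)$. Together with (9), this proves asymptotic normality of $U$. The formula for the rejection probability follows because convergence to a continuous distribution function is uniform. ∎

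### A.2 Design conditions and examples

**Verification of the conditions of Proposition 3.** Let $N_j=\sum_is_{ij}$. Since $|c_{ij}|\le s_{ij}+\iota's_i/J$,
$$v_J\le4\sum_jN_j^2,\qquad \max_jn_j(\iota)\le2\max_jN_j .$$
If $\ell_i\le\bar\ell$ for all $i$, then
$$r_J\le\bar\ell\,\Big(\frac{\max_jn_j(\iota)^2}{v_J}\Big)^{1/4}\le\bar\ell ,$$
so part (a) applies. Such a bound $\bar\ell$ exists for large $J$ if every region has a share of at least $s_0>0$, because then $\ell_i\le2/(s_0-1/J)$.

Suppose in addition that $\max_jN_j^2/\sum_jN_j^2\to0$ and that $\mathbb V[U]/\sum_jN_j^2$ is bounded away from zero. Step 2 above showed that $\mathbb V[U]=O(v_J)$. Hence $v_J$, $\mathbb V[U]$ and $\sum_jN_j^2$ are of the same order, and $r_J\to0$. So part (b) applies.

The following examples use the reduced form, iid standard normal shocks, $\epsilon_i=0$, $b=0$ and $N=J$ even. The null holds in each of them.

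**One unusual region.** Give each region unit exposure to its own sector. Let $\beta_1=-(J-1)$ and $\beta_i=1$ for $i\geq2$. AFO's null-imposed statistic is
$$\frac{\sum_j\beta_jg_j^2}{(\sum_j\beta_j^2g_j^4)^{1/2}}=\frac{1-g_1^2}{g_1^2}+o_p(1).$$
Under normal or sign-changed simulated shocks, the first region dominates both the numerator and the denominator. The absolute value of the simulated statistic therefore converges to one. The two-sided rejection probability converges to $\mathbb P[g_1^2<1/2]\approx0.52$. Algorithm 1 has level $\alpha$ here for every $J$.

**A conservative standard error.** In the same design, let $\beta_i=(-1)^i$. By (6), the true variance is $2J+o(J)$, while $V_0=3J+o_p(J)$.

**A standard error that is too small.** Place the sectors on a cycle. Give region $i$ shares of $1/2$ in sectors $i$ and $i+1$, and let $\beta_i=(-1)^i$. Then $B^\circ$ has zero diagonal, so (6) shows that the true variance is asymptotically twice $V_0$. A 5% test based on $V_0$ has limiting size $2\{1-\Phi(1.96/\sqrt2)\}\approx0.166$.

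The last two examples satisfy the conditions of Proposition 3(b).
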